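# Minimax Optimal Data-Driven Approximation of Contextual Chance-Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Contextual chance constraints are usually approximated by weighting past observations according to their features. The known guarantees for this approach leave open which weights are best and how much data is necessary. We answer both questions for reliabilities that are Lipschitz in the features. We give closed-form weights and a closed-form sample reliability level for which the worst-case probability of an infeasible or overly costly solution is at most 2.33 times that of the best possible method. This holds for every dataset size and every distribution of the features. Conditionally on the features, a cost-dependent level fails with probability at most an explicit number $r$, and no method can guarantee less than $r/(1+r)$. We deduce the minimum dataset size with its exact leading constant, both at one context and uniformly over contexts. For constraints of finite VC dimension, we also remove the constraint margin.

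**Keywords:** Chance constraints, Contextual optimization, Sample complexity, Minimax lower bounds

## 1 Introduction

A chance constraint asks a decision to be safe with a prescribed probability. When features are observed before the decision is made, the relevant probability is a conditional one. A staffing plan that covers demand on 90% of all days, for example, may cover it on few of the days for which a storm is forecast. The current features have usually never been seen before, so the decision-maker has to borrow data from similar situations. Distant observations reduce the noise, but they describe the present situation less accurately.

Weight functions, popularized in optimization by [1], are the standard way to manage this trade-off. Rahimian and Pagnoncelli [14] brought them to chance-constrained programming (CCP), extending the sample average approximation theory of [12]. Their main result [14, Theorem 3] shows that, with high probability, all solutions satisfying the weighted constraint with a margin are truly feasible. Let $\kappa$ be the gap between the reliability levels, $\rho$ the failure probability, and $d_x$ and $d_u$ the numbers of features and decision variables. For $k$ nearest neighbors ($k$-NN), their dataset size grows at least like $\kappa^{-2d_x}$. For regression trees (CART) and random forests, it is polynomial in $1/\rho$ and exponential in $d_u$.

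Two lines of work bear on the sharpness of these bounds. The first provides other sufficient conditions. For classes of Vapnik–Chervonenkis (VC) dimension $V$ and feature densities bounded above and below, the $k$-NN bound of [13, Theorem 2] yields a size of order $(V+d_x)\kappa^{-(d_x+2)}\log(1/(\kappa\rho))$, with an unspecified constant. Conditional guarantees are proved in [16] for learned uncertainty sets and in [17] for Wasserstein robust chance constraints. The exponent $d_x+2$ is therefore known. We are not aware of earlier work that determines the best achievable failure probability or dataset size for contextual CCP.

The second line establishes exact optimality in statistics, and we borrow several ideas from it. Testing between a least favorable pair of distributions is classical [8]. Stochastic dominance is used in [9] to obtain finite-sample tests for binary outcomes over a Lipschitz class. Likelihood ratio thresholds, including log-odds weights for binary data, are minimax for variable selection [3]. Triangular kernels and disjoint bumps give the sharp sup-norm constant in Gaussian Lipschitz regression [6, 11], of which our uniform constant for a single decision is the Bernoulli counterpart. An optimization method, however, need not estimate any reliability or classify every decision. It only has to return one good solution, so its limits require a separate argument.

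Our first contribution is to determine these limits in the setting of [14, Theorem 3]. We construct a weighted approximation whose failure probability is optimal up to the factor 2.33 among all methods, for any dataset size and feature distribution (Theorems 1 and 2). Given the features, a refinement is optimal up to a factor that tends to one. For instance, when its guarantee is $0.01$, no method can guarantee $0.0099$. We also obtain two-sided bounds that are uniform over contexts (Theorem 3) and a guarantee without a margin (Theorem 4).

Our second contribution is the minimum dataset size. For $L$-Lipschitz reliabilities and target level $\epsilon$, the size required at context $x$ is asymptotic to
$$
\frac{\epsilon(1-\epsilon)\left(\sqrt{\log(N/\rho)}+\sqrt{\log(1/\rho)}\right)^2}{2\,\mathbb E\left[(\kappa/2-L\|X-x\|)_+^2\right]}
$$
as $\kappa\to0$ and $N/\rho\to\infty$, where $N$ is a packing number of the decision set. No density is needed, and the size is attainable without knowing $L$.

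Section 2 recalls the model, and Section 3 introduces the weights. Section 4 contains the finite dataset guarantees and the lower bounds. Section 5 converts them into dataset sizes, and Section 6 discusses what remains open.

*Notation:* We write $[n]=\{1,\dots,n\}$, $s_+=\max\{s,0\}$, and $\mathbb 1\{\cdot\}$ for an indicator. The open ball of radius $s$ around $x$ is $\mathcal N_s(x)$. A minimum over the empty set is $+\infty$. The letter $C$ denotes a universal constant whose value may change between occurrences.

## 2 Background on Contextual Chance-Constrained Programming

Let $\mathcal U\subset\mathbb R^{d_u}$ be nonempty and compact, and let $f$ be continuous. Let $G(u,y)$ be lower semicontinuous in $u$ and measurable in $y$. The features lie in a space $\mathcal X$ with a measurable pseudometric $b$, and $Y$ has conditional law $P(\cdot\mid x)$. For a margin $\lambda\ge0$, put
$$
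m^\lambda(u;x)=P\{G(u,Y)+\lambda\le0\mid X=x\},\qquad m=m^0 .
$$
The problem of interest is
$$
z^\lambda_\epsilon(x)=\min\{f(u): u\in\mathcal U,\ m^\lambda(u;x)\ge\epsilon\}. \tag{C-CCP}
$$
The minimum is attained when finite, since $m^\lambda(\cdot;x)$ is upper semicontinuous by Fatou's lemma. A decision is *feasible* if it lies in $\mathcal U_\epsilon(x)=\{u\in\mathcal U:m(u;x)\ge\epsilon\}$.

The data are $(X^i,Y^i)$, $i\in[n]$. Unless stated otherwise, the features have an arbitrary joint law, so they may be dependent or deterministic. Given the features, the $Y^i$ are independent with laws $P(\cdot\mid X^i)$. Let $Z^\lambda(u)\in\{0,1\}^n$ have entries $\mathbb 1\{G(u,Y^i)+\lambda\le0\}$. The approximation studied in [14] is
$$
\min\Big\{f(u):u\in\mathcal U,\ \sum_{i\in[n]}W_iZ_i^\lambda(u)\ge\alpha\Big\}, \tag{DDC-CCP}
$$
with nonnegative weights $W_i$ that sum to one.

**Assumption 1.** *(Regularity in the features) For all $u\in\mathcal U$ and $x,x'\in\mathcal X$, both $|m(u;x)-m(u;x')|$ and $|m^\lambda(u;x)-m^\lambda(u;x')|$ are at most $b(x,x')$.*

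The choice $b(x,x')=L\|x-x'\|$ gives the Lipschitz condition used in [14, Lemmas 2–4]. The condition on $m^\lambda$ serves only to compare costs. The next assumption collects the two settings of [14, Theorems 2 and 3].

**Assumption 2.** *(Size of the decision set) One of the following holds.*

*(a) $|\mathcal U|=N$ and $\lambda=0$.*

*(b) Every $G(\cdot,y)$ is $L_G$-Lipschitz, $\lambda>0$, and $N$ is the largest number of points of $\mathcal U$ with pairwise distances at least $\lambda/L_G$.*

In case (b), a volume comparison gives $\log N\le d_u\log(1+2L_G\operatorname{diam}(\mathcal U)/\lambda)$. For lower bounds only, we exclude the countably many $\lambda$ at which $N$ jumps. The $N$ points can then be chosen with distances strictly larger than $\lambda/L_G$.

We fix levels $1/2<\epsilon<\epsilon+\kappa<1$ and set
$$
c=\epsilon+\kappa/2,\qquad \sigma^2=c(1-c),\qquad \tau=\kappa/(2\sigma^2).
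$$
A method can avoid infeasibility by rejecting every decision. We therefore combine the feasibility and optimal value requirements of [14] into one criterion.

**Definition 1.** *A method maps the data, possibly with randomization, to some $\hat u\in\mathcal U\cup\{\bot\}$, where $\bot$ means that no solution is reported and $f(\bot)=+\infty$. The output is correct at $x$ if*
$$
\hat u\in\mathcal U_\epsilon(x)\cup\{\bot\}\qquad\text{and}\qquad f(\hat u)\le z^\lambda_{\epsilon+\kappa}(x).
$$
*The minimax failure probability $R_n(x)$ is the infimum over methods of the supremum, over all $f$, $G$ and conditional laws satisfying Assumptions 1 and 2, of the probability of an incorrect output.*

Here $\mathcal U$, $b$, $L_G$, $\lambda$ and the law of the features are fixed. A competing method may know all of them, as well as $f$ and $G$.

## 3 Log-Odds Approximation of Contextual Chance Constraints

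Fix a context $x$. For $i\in[n]$, define
$$
g_i=\big(\kappa/2-b(x,X^i)\big)_+,\qquad p_i=c-g_i,\qquad q_i=c+g_i,\qquad w_i=\log\frac{q_i(1-p_i)}{p_i(1-q_i)}\ge0 .
$$
For $z\in\{0,1\}^n$, let
$$
\Lambda(z)=\sum_{i\in[n]}w_iz_i-\sum_{i\in[n]}\log\frac{1-p_i}{1-q_i}.
$$
Given a threshold $t$, we solve
$$
\hat z_{n,t}(x)=\min\{f(u):u\in\mathcal U_{n,t}(x)\},\qquad \mathcal U_{n,t}(x)=\{u\in\mathcal U:\Lambda(Z^\lambda(u))\ge t\}, \tag{LO-CCP}
$$
and report a minimizer, or $\bot$ if the compact set $\mathcal U_{n,t}(x)$ is empty. When some weight is positive, this is (DDC-CCP) with
$$
W_i=\frac{w_i}{\sum_jw_j},\qquad \alpha=\frac{t+\sum_j\log\frac{1-p_j}{1-q_j}}{\sum_jw_j}.
$$
The same solvers therefore apply. Neither $W_i$ nor $\alpha$ uses the law of the features.

Let $Q_0$ be the joint law of the features and a vector $z$ whose entries are conditionally independent Bernoulli$(p_i)$ variables. Define $Q_1$ in the same way with $q_i$, and write $\mathbb E_0,\mathbb E_1$ for the expectations. Then $\Lambda=\log(dQ_1/dQ_0)$. Our guarantees are expressed through
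$$
\Phi_n(x)=\int\min\{N\,dQ_0,\ dQ_1\}=N\,Q_0\{\Lambda\ge\log N\}+Q_1\{\Lambda<\log N\}, \tag{1}
$$
which does not depend on the unknown conditional law.

### 3.1 Motivating Example: Equal Weights Can Lose the Signal

Consider a single decision, with $\epsilon=0.9$, $\kappa=0.01$, and deterministic features for which $g_i=\kappa/(2\sqrt i)$. The $k$-NN and CART approximations of [14] select some $k$ data points without looking at the outcomes. They accept the decision if enough of these points satisfy the constraint.

By Fourier inversion, a sum of independent Bernoulli variables with variance $v$ has no atom larger than
$$
\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2vs^2/\pi^2}ds\le\sqrt{\pi/(8v)} .
$$
A sum of $k-1$ such variables with means in $[0.9,0.91]$ thus has no atom larger than $3.2/\sqrt k$. Change the means of the selected points from $p_i$ to $q_i$, one at a time. In total, the acceptance probability moves by at most
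$$
\frac{3.2}{\sqrt k}\sum_{i\in[k]}\frac{\kappa}{\sqrt i}\le0.064 .
$$
The reliability function $c+(\kappa/2-b(x,\cdot))_+$ requires acceptance. The function $c-(\kappa/2-b(x,\cdot))_+$, lowered by an arbitrarily small constant, requires rejection. Hence the worst-case failure probability exceeds $0.46$ for every $n$, $k$ and $\alpha$. In contrast, $\sum_ig_i^2$ diverges, so the failure probability of (LO-CCP) tends to zero by Lemma 2 and Theorem 1 below. No sharper analysis of those two weight functions could give Theorem 2.

## 4 Finite Dataset Guarantees of (LO-CCP)

We begin with a single decision. We then bound the failure probability of (LO-CCP), prove that the bound is optimal, and turn to uniform and margin-free guarantees.

### 4.1 Testing a Single Decision

The first lemma says that $Q_0$ and $Q_1$ are least favorable.

**Lemma 1.** *Suppose that Assumption 1 holds, and let $\varphi:\mathbb R\to[0,1]$ be nondecreasing. If $m(u;x)\le\epsilon$, then $\mathbb E\varphi(\Lambda(Z^0(u)))\le\mathbb E_0\varphi(\Lambda)$. If $\lambda'\in\{0,\lambda\}$ and $m^{\lambda'}(u;x)\ge\epsilon+\kappa$, then $\mathbb E\varphi(\Lambda(Z^{\lambda'}(u)))\ge\mathbb E_1\varphi(\Lambda)$.*

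*Proof.* Condition on the features. The function $\Lambda$ is nondecreasing in $z$ and involves only indices with $g_i>0$. For these indices, $m(u;X^i)\le\epsilon+b(x,X^i)=p_i$ in the first case, and $m^{\lambda'}(u;X^i)\ge\epsilon+\kappa-b(x,X^i)=q_i$ in the second. A monotone coupling of the independent coordinates proves both claims. □

To estimate $\Phi_n(x)$, define
$$
I_n(x)=\frac2{\sigma^2}\sum_{i\in[n]}\mathbb E[g_i^2],\qquad \Gamma(N,\rho)=\sqrt{\log(N/\rho)}+\sqrt{\log(1/\rho)} .
$$

**Lemma 2.** *Suppose that the features are independent, and let $\rho\in(0,1)$.*

*(i) If $I_n(x)\ge(1+\tau)\Gamma(N,\rho)^2$, then $\Phi_n(x)\le\rho$.*

*(ii) If $\tau<1$, $\rho\le1/10$ and $\Phi_n(x)\le5\rho/2$, then $I_n(x)\ge(1-\tau)(\Gamma(N,\rho)-5)_+^2$.*

Part (ii) uses an intermediate distribution, in the spirit of [15].

*Proof.* Throughout, we use $g_i\le\tau\min\{c,1-c\}$.

(i) For $y,y'>0$ and $s\in[0,1]$, the inequality of [4] states that
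$$
y^sy'^{\,1-s}\le sy+(1-s)y'-\frac{s(1-s)(y-y')^2}{2\max\{y,y'\}} .
$$
Applying it twice gives
$$
p_i^sq_i^{1-s}+(1-p_i)^s(1-q_i)^{1-s}\le1-\frac{2s(1-s)g_i^2}{(1+\tau)\sigma^2}.
$$
Bound the minimum in (1) by a weighted geometric mean and use independence. This yields
$$
\Phi_n(x)\le N^s\exp\{-s(1-s)I_n(x)/(1+\tau)\}. \tag{2}
$$
For $s=\sqrt{\log(1/\rho)}/\Gamma(N,\rho)$, the right-hand side is at most $\rho$.

(ii) Let $E=\{\Lambda\ge\log N\}$. By (1), $Q_0(E)\le5\rho/(2N)$ and $Q_1(E^c)\le5\rho/2$, and both are at most $1/4$. Let $Q_s$ be the law with Bernoulli means $p_i+2sg_i$. By continuity, $Q_s(E)=1/2$ for some $s\in(0,1)$.

For $\gamma\in(1,2]$ and $y>0$, Taylor's theorem gives
$$
y^\gamma\le1+\gamma(y-1)+\frac{\gamma(\gamma-1)(y-1)^2}{2\min\{1,y\}} .
$$
Apply this to the likelihood ratio of each observation. With $D^2=I_n(x)/(1-\tau)$ and $a=sD$, we obtain $\mathbb E_0[(dQ_s/dQ_0)^\gamma]\le e^{\gamma(\gamma-1)a^2}$. Hölder's inequality then gives $1/2\le e^{(\gamma-1)a^2}Q_0(E)^{1-1/\gamma}$. Taking $\gamma=1+1/(1+a)$,
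$$
\log\frac1{Q_0(E)}\le a^2+a+(2+a)\log2\le(sD+1.2)^2 .
$$
The same argument bounds $\log(1/Q_1(E^c))$ by $((1-s)D+1.2)^2$. Adding the square roots gives $\Gamma(N,\rho)-2\sqrt{\log(5/2)}\le D+2.4$. Hence $D\ge\Gamma(N,\rho)-5$. □

### 4.2 Feasibility and Optimal Value

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For every $n$, $x$ and $t$,*
$$
P\{\mathcal U_{n,t}(x)\not\subseteq\mathcal U_\epsilon(x)\}\le N\,Q_0\{\Lambda\ge t\}\le Ne^{-t},
$$
$$
P\{\hat z_{n,t}(x)>z^\lambda_{\epsilon+\kappa}(x)\}\le Q_1\{\Lambda<t\}.
$$
*In particular, (LO-CCP) with $t=\log N$ is correct at $x$ with probability at least $1-\Phi_n(x)$.*

*Proof.* In case (a) of Assumption 2, let $\mathcal S=\mathcal U\setminus\mathcal U_\epsilon(x)$. In case (b), let $\mathcal S$ be a maximal subset of $\mathcal U\setminus\mathcal U_\epsilon(x)$ with pairwise distances at least $\lambda/L_G$. This set is deterministic and has at most $N$ points.

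For each infeasible $u$, there is $v\in\mathcal S$ with $G(v,\cdot)\le G(u,\cdot)+\lambda$, so that $Z^0(v)\ge Z^\lambda(u)$. If $u\in\mathcal U_{n,t}(x)$, then $\Lambda(Z^0(v))\ge t$. Lemma 1 and a union bound over $\mathcal S$ give the first inequality. The second follows from Markov's inequality and $\mathbb E_0e^\Lambda=1$.

For the optimal value, we may assume that $z^\lambda_{\epsilon+\kappa}(x)$ is finite, with minimizer $u^*$. The event in question implies $\Lambda(Z^\lambda(u^*))<t$, and Lemma 1 applies. □

The discretization follows [12, 14]. Covering only the infeasible decisions removes their auxiliary parameter $\beta$. Note also that $t=\log(N/\rho)$ ensures feasibility with probability $1-\rho$ at every dataset size.

### 4.3 Minimax Optimality

To state the sharpest result, suppose for the moment that the features are deterministic, which amounts to conditioning on them. For $a\in[0,1]$, the Neyman–Pearson lemma provides a most powerful test
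$$
\varphi_a(\Lambda)=\mathbb 1\{\Lambda>t_a\}+\gamma_a\mathbb 1\{\Lambda=t_a\},\qquad \mathbb E_0\varphi_a=a,
$$
with $t_a\in\mathbb R$ and $\gamma_a\in[0,1]$. The function $T(a)=1-\mathbb E_1\varphi_a$ decreases continuously from 1 to 0. Starting from $r_0=0$, we can therefore define $a_k,r_k\in[0,1]$ uniquely by
$$
r_k=r_{k-1}+a_k=T(a_k),\qquad k\in[N]. \tag{3}
$$

**Theorem 2.** *Under Assumptions 1 and 2, the following hold for every $n$ and $x$.*

*(i) For every joint law of the features,*
$$
0.43\,\Phi_n(x)\le R_n(x)\le\Phi_n(x).
$$

*(ii) For deterministic features,*
$$
\frac{r_N}{1+r_N}\le R_n(x)\le r_N .
$$
*The upper bound in (ii) is achieved by the weights $w_i$ with a threshold that depends on the cost rank of the decision.*

The lower bounds rest on two lemmas. For $\theta\in\{0,1\}^N$, let $j(\theta)$ be the position of its last one, with $j(0)=0$. The first lemma shows that a correct method must recover this position. We state it for several contexts, as needed in Section 4.4.

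**Lemma 3.** *Let $x_1,\dots,x_M$ have pairwise $b$-distances larger than $\kappa$. For $\theta^1,\dots,\theta^M\in\{0,1\}^N$, consider the model in which, given $X=x'$, the vector $Y\in\{0,1\}^N$ has independent entries with means*
$$
c+\sum_{l\in[M]}(2\theta^l_k-1)\big(\kappa/2-b(x_l,x')\big)_+,\qquad k\in[N]. \tag{4}
$$
*Suppose that a method is correct at all the $x_l$ with probability at least $1-R$ on every instance satisfying Assumptions 1 and 2. Then some estimator recovers $(j(\theta^l))_{l\in[M]}$ in model (4) with probability at least $1-R$, for all $\theta^1,\dots,\theta^M$.*

*Proof.* We first choose $f$ and $G$. In case (a), write $\mathcal U=\{u_1,\dots,u_N\}$ and set $f(u_k)=-k$ and $G(u_k,y)=1-y_k$. In case (b), choose $u_1,\dots,u_N$ and $0<\Delta\le\lambda/L_G$ so that all pairwise distances exceed $\lambda/L_G+\Delta$. Set
$$
f(u)=-\max_{k\in[N]}k\big(1-\|u-u_k\|/\Delta\big)_+,\qquad G(u,y)=\min\Big\{\lambda,\ \min_{k:\,y_k=1}L_G\|u-u_k\|-\lambda\Big\}.
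$$
Then $G(\cdot,y)$ is $L_G$-Lipschitz. In both cases, each of the events $\{G(u,Y)\le0\}$ and $\{G(u,Y)+\lambda\le0\}$ has the form $\bigcup_{k\in K}\{Y_k=1\}$ for some $K\subseteq[N]$. For $u=u_k$, both events equal $\{Y_k=1\}$.

Next, take $\delta>0$ so small that $\epsilon-\delta>1/2$ and the contexts are at least $\kappa+2\delta$ apart. Replace $\kappa/2$ by $\kappa/2+\delta$ in the terms of (4) with $\theta_k^l=0$, and call the resulting means $\psi_k(x')$. The $M$ bumps have disjoint supports. For points $x',x''$ in the supports of different bumps $l,l'$,
$$
|\psi_k(x')-\psi_k(x'')|\le\kappa+2\delta-b(x_l,x')-b(x_{l'},x'')\le b(x',x'').
$$
Any other pair of points involves at most one bump, so $\psi_k$ is 1-Lipschitz for $b$. Since $\psi_k\ge1/2$, the function $1-\prod_{k\in K}(1-\psi_k)$ has Lipschitz constant at most $|K|2^{1-|K|}\le1$. Thus Assumption 1 holds.

At $x_l$, the decision $u_k$ has reliability $\epsilon+\kappa$ if $\theta^l_k=1$ and $\epsilon-\delta$ otherwise. Let $j=j(\theta^l)$. If $j=0$, no $u_k$ is correct. If $j\ge1$, a correct output $u$ is feasible and has $f(u)\le-j$. In case (a), this forces $u=u_j$. In case (b), it gives $k(1-\|u-u_k\|/\Delta)\ge j$ for some $k\ge j$. Then $\|u-u_k\|<\Delta$, so $\{G(u,Y)\le0\}=\{Y_k=1\}$. Feasibility forces $k=j$, and hence $u=u_j$ again.

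Estimate $j(\theta^l)$ by $k$ if the output at $x_l$ is $u_k$, and by 0 otherwise. This estimator does not depend on $\delta$, and it succeeds with probability at least $1-R$ in the perturbed model. The law of the data is within total variation distance $nN\delta$ of its law under (4). Let $\delta\to0$. □

**Lemma 4.** *Let $P_0,P_1$ be laws on a finite set. Let the pairs $(\theta_k,D_k)$, $k\in[N]$, be independent, with $\theta_k\sim\mathrm{Bernoulli}(\pi_k)$ and $D_k\sim P_{\theta_k}$ given $\theta_k$. Let $\beta_k$ be the least probability of error in estimating $j(\theta_1,\dots,\theta_k)$ from $D_1,\dots,D_k$, with $\beta_0=0$. Then*
$$
\beta_k\ge e_k+(1-\pi_k-e_k)\beta_{k-1},\qquad\text{where } e_k=\int\min\{(1-\pi_k)\,dP_0,\ \pi_k\,dP_1\}.
$$

*Proof.* Let $\xi=P\{\theta_k=1\mid D_k\}$, and let $H\in[0,1]$ be the largest posterior probability of a value of $j(\theta_1,\dots,\theta_{k-1})$. These variables are independent, and
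$$
\mathbb E\xi=\pi_k,\qquad \mathbb E\max\{\xi,1-\xi\}=1-e_k,\qquad \mathbb EH=1-\beta_{k-1}.
$$
The largest posterior probability of a value of $j(\theta_1,\dots,\theta_k)$ is $\max\{\xi,(1-\xi)H\}$. By convexity in $H$, it is at most $(1-H)\xi+H\max\{\xi,1-\xi\}$. Taking expectations gives $1-\beta_k\le\beta_{k-1}\pi_k+(1-\beta_{k-1})(1-e_k)$, which is the claim. □

*Proof of Theorem 2.* Consider model (4) with $M=1$ and $x_1=x$. Given the features, the vectors $D_k=(Y_k^i)_{i\in[n]}$ are independent. Each has the conditional law of $z$ under $Q_{\theta_k}$. By Lemma 3, $R_n(x)\ge\mathbb E\beta_N$ for any fixed $\pi_1,\dots,\pi_N$, where $\beta_N$ is computed conditionally on the features.

(i) The upper bound is Theorem 1. For the lower bound, take $\pi_k=\pi=1/(N+1)$. The $e_k$ are then all equal, with $e_1\le\pi$ and $\mathbb Ee_1=\pi\Phi_n(x)$. Lemma 4 gives $\beta_N\ge e_1\sum_{k=0}^{N-1}(1-2\pi)^k$. Therefore
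$$
\mathbb E\beta_N\ge\frac{\Phi_n(x)}2\Big[1-\Big(\frac{N-1}{N+1}\Big)^N\Big]\ge\frac{1-\exp(-2)}2\,\Phi_n(x)\ge0.43\,\Phi_n(x). \tag{5}
$$

(ii) For the lower bound, take $\pi_k=1/(1+\exp(t_{a_k}))$, so that $\varphi_{a_k}$ is a Bayes test for $\theta_k$. By (3),
$$
e_k=(1-\pi_k)a_k+\pi_kT(a_k)=r_k-(1-\pi_k)r_{k-1}.
$$
Suppose that $\beta_{k-1}\ge r_{k-1}/(1+r_{k-1})$, which is true for $k=1$. Since $e_k\le1-\pi_k$, Lemma 4 gives
$$
\beta_k\ge\frac{e_k+(1-\pi_k)r_{k-1}}{1+r_{k-1}}=\frac{r_k}{1+r_{k-1}}\ge\frac{r_k}{1+r_k}.
$$
The lower bound follows by induction.

For the upper bound, we form a list of candidates. In case (a), the list is $\mathcal U$. In case (b), repeatedly select a minimizer of $f$ over the remaining part of $\mathcal U$, and delete the open ball of radius $\lambda/L_G$ around it. This stops after $N'\le N$ steps. For each $u\in\mathcal U$, the candidate $v$ whose ball deleted $u$ satisfies
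$$
f(v)\le f(u)\qquad\text{and}\qquad m(v;x)\ge m^\lambda(u;x). \tag{6}
$$
In case (a), (6) holds with $v=u$, and $N'=N$.

Label the candidates so that $f(v_1)\ge\dots\ge f(v_{N'})$. Accept $v_k$ with probability $\varphi_{a_k}(\Lambda(Z^0(v_k)))$. Report the accepted candidate with the largest index, or $\bot$ if there is none.

Let $j$ be the largest index with $m(v_j;x)\ge\epsilon+\kappa$. By (6), $f(v_j)\le z^\lambda_{\epsilon+\kappa}(x)$. The output is thus correct unless $v_j$ is rejected or some infeasible $v_k$ with $k>j$ is accepted. By Lemma 1 and (3), this has probability at most
$$
T(a_j)+\sum_{k=j+1}^{N'}a_k=r_{N'}\le r_N .
$$
If there is no such $j$, then $z^\lambda_{\epsilon+\kappa}(x)=+\infty$ by (6), and the failure probability is at most $\sum_{k\le N'}a_k=r_{N'}$. □

### 4.4 Uniform Guarantees

We now ask for a policy $x\mapsto\hat u(x)$ that is correct at all contexts simultaneously. Let $R_n(\mathcal X)$ be the corresponding minimax failure probability, and define
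$$
\Psi_n=\sup\Big\{\sum_{l\in[M]}\Phi_n(x_l):\ M\ge1,\ b(x_l,x_{l'})>\kappa\text{ for }l\ne l'\Big\}.
$$

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that the features are i.i.d.*

*(i) $R_n(\mathcal X)\ge1-\exp(-0.43\,\Psi_n)$.*

*(ii) Let $\eta>0$, and let $\mathcal S\subseteq\mathcal X$ be a finite set such that every context is within $b$-distance $\eta\kappa$ of $\mathcal S$. Suppose that each closed $b$-ball of radius $\kappa$ contains at most $\chi$ points of $\mathcal S$. At each $x$, use the output of (LO-CCP) with $t=\log N$ at a nearest point of $\mathcal S$. With probability at least*
$$
1-\sum_{x'\in\mathcal S}\Phi_n(x')\ge1-\chi\Psi_n,
$$
*this policy is correct at every $x$ for the pair of levels $\epsilon-\eta\kappa$ and $\epsilon+\kappa+\eta\kappa$.*

*Proof.* (i) Fix contexts as in the definition of $\Psi_n$. In model (4), give the $\theta_k^l$ independent Bernoulli$(1/(N+1))$ priors. The balls $B_l=\{x':b(x_l,x')<\kappa/2\}$ are disjoint. Let $n_l$ be the number of features in $B_l$.

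Condition on which data points fall in which ball. The pairs formed by $\theta^l$ and the data in $B_l$ are then independent, and the other data carry no information. The best probability of recovering all the $j(\theta^l)$ is therefore $\mathbb E\prod_lh_l(n_l)$. Here $h_l(k)$ is the best probability of recovering $j(\theta^l)$ from $k$ observations drawn conditionally on $B_l$.

Each $h_l$ is nondecreasing, because an observation can be ignored. Multinomial counts are negatively associated [10], which implies $\mathbb E\prod_lh_l(n_l)\le\prod_l\mathbb Eh_l(n_l)$. By (5), $\mathbb Eh_l(n_l)\le1-0.43\,\Phi_n(x_l)$. The claim follows from Lemma 3 and $1-s\le e^{-s}$.

(ii) If $b(x,x')\le\eta\kappa$, Assumption 1 gives
$$
\mathcal U_\epsilon(x')\subseteq\mathcal U_{\epsilon-\eta\kappa}(x),\qquad z^\lambda_{\epsilon+\kappa}(x')\le z^\lambda_{\epsilon+\kappa+\eta\kappa}(x). \tag{7}
$$
It thus suffices to be correct on $\mathcal S$, and Theorem 1 gives the first bound. Greedy coloring splits $\mathcal S$ into at most $\chi$ classes, each with pairwise distances larger than $\kappa$. Each class contributes at most $\Psi_n$ to the sum. □

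For bounded $\mathcal X\subset\mathbb R^{d_x}$ and $b(x,x')=L\|x-x'\|$, a maximal $\eta\kappa$-separated set has $\chi\le(1+2/\eta)^{d_x}$. This factor does not depend on $n$, $N$, $\kappa$ or the feature distribution.

### 4.5 Feasibility Without a Margin

For structured constraints, neither the margin nor Lipschitz continuity in $u$ is needed.

**Assumption 3.** *The sets $\{y:G(u,y)\le0\}$, $u\in\mathcal U$, belong to a class $\mathcal A$ of measurable sets with VC dimension at most $V$, where $V\ge1$. Every indicator in $\mathcal A$ is a pointwise limit of indicators from a fixed countable subclass.*

This covers finite systems of constraints that are linear, or polynomial of bounded degree, in $y$. We call $(f,G)$ *nondegenerate* if there are outcomes $y_0,y_1$ with
$$
\min\{f(u):G(u,y_1)\le0\}<\min\{f(u):G(u,y_0)\le0,\ G(u,y_1)\le0\}, \tag{8}
$$
where both minima are over $\mathcal U$.

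**Theorem 4.** *Suppose that Assumptions 1 and 3 hold, the features are i.i.d., $\lambda=0$ and $\tau\le1/2$.*

*(i) Let $\rho\in(0,1)$. If*
$$
\sqrt{I_n(x)}\ge2(1+C\tau)\sqrt{\log(1/\rho)}+C\sqrt{V\log(1/\sigma^2)}, \tag{9}
$$
*then, with probability at least $1-\rho$, both $\mathcal U_{n,0}(x)\subseteq\mathcal U_\epsilon(x)$ and $\hat z_{n,0}(x)\le z^0_{\epsilon+\kappa}(x)$.*

*(ii) For each fixed nondegenerate $(f,G)$, the lower bounds of Theorems 2(i) and 3(i) hold with $N=1$, the worst case being taken over conditional laws only.*

*Proof.* (i) Write $I=I_n(x)$, $J=I/n$, $V'=V\log(1/\sigma^2)$ and $s=\log(2/\rho)$. For $C$ large, (9) implies $I\ge V'$ and $I\ge4(1+\tau)s$. The optimal value bound of Theorem 1 does not use Assumption 2. Combined with (2), for $N=1$ and exponent $1/2$, it shows that the cost inequality fails with probability at most $e^{-s}=\rho/2$.

We turn to feasibility. Regard $g,p,q,w$ as functions of a single feature $X$. Put
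$$
\ell_1=\log\frac qp=2\operatorname{artanh}\frac gc,\qquad \ell_0=\log\frac{1-q}{1-p}=-2\operatorname{artanh}\frac g{1-c},
$$
and $\ell_A=\ell_0+w\mathbb 1\{Y\in A\}$ for $A\in\mathcal A$. Since $\operatorname{artanh}y\le(1+\tau)y$ on $[0,\tau]$,
$$
|\ell_A|\le w\le3g/\sigma^2\le3\tau,\qquad \mathbb E[p\ell_1^2+(1-p)\ell_0^2]\le2(1+\tau)^3J .
$$
Moreover,
$$
-p\ell_1-(1-p)\ell_0=\int_p^q\frac{y-p}{y(1-y)}\,dy\ge\frac{2g^2}{(1+\tau)\sigma^2},
$$
and the right-hand side has expectation $K=J/(1+\tau)$.

Let $u$ be infeasible and let $A=\{y:G(u,y)\le0\}$. Then $p\ge m(u;X)$ wherever $w>0$, so $d_A=\mathbb E[w(p-m(u;X))]\ge0$. Using $\ell_0^2-\ell_1^2\le w^2\le3\tau w$, we obtain
$$
\mathbb E\ell_A\le-K-d_A,\qquad \mathbb E\ell_A^2\le2(1+\tau)^3J+3\tau d_A .
$$
The rescaled function $K\ell_A/(K+d_A)$ therefore has mean at most $-K$ and second moment at most $v=2(1+\tau)^6J$. Define
$$
\mathcal F=\{\gamma\ell_A:\gamma\in[0,1],\ A\in\mathcal A,\ \mathbb E(\gamma\ell_A)^2\le v\},\qquad S=\sup_{h\in\mathcal F}\sum_{i\in[n]}\big(h(X^i,Y^i)-\mathbb Eh\big).
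$$
If an infeasible $u$ has $\Lambda(Z^0(u))\ge0$, then $S\ge nK=I/(1+\tau)$.

By Assumption 3 and dominated convergence, $\mathcal F$ has a countable pointwise dense subclass. It has envelope $F=4g/\sigma^2\le4\tau$, with $1\le\mathbb EF^2/v\le4/\sigma^2$. Haussler's theorem [7] bounds the $L^2$ covering number of $\mathcal A$ at radius $\delta\le1$ by $(C/\delta)^{2V}$ under any probability measure. Apply it to a measure reweighted by $w^2$, and discretize $\gamma$. This shows that, for every $Q$, the class $\mathcal F$ has an $L^2(Q)$ cover of radius $\delta\|F\|_{L^2(Q)}$ and size $(C/\delta)^{3V}$.

For such classes, [5, Corollary 5.1] gives $\mathbb ES\le C(\sqrt{nvVH}+\|F\|_\infty VH)$, where $H=\log(C\,\mathbb EF^2/v)$. Hence $\mathbb ES\le C\sqrt{V'I}$.

The centered functions are bounded by $6\tau$ and have variance at most $v$. Bousquet's inequality [2] then gives, with probability at least $1-e^{-s}$,
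$$
S\le\mathbb ES+\sqrt{2s(nv+12\tau\,\mathbb ES)}+2\tau s\le2\,\mathbb ES+2(1+\tau)^3\sqrt{sI}+8\tau s .
$$
Since $s\le I$, the right-hand side is at most $\sqrt I\,\big(C\sqrt{V'}+2(1+C\tau)\sqrt s\big)$. This is smaller than $I/(1+\tau)$ when the constant in (9) is large enough.

(ii) Only the choice of $f$ and $G$ in Lemma 3 has to be replaced. With $N=1$, let $Y=y_1$ with probability $\psi_1(X)$, and $Y=y_0$ otherwise. Every reliability function is one of $0$, $1$, $\psi_1$ and $1-\psi_1$, so Assumption 1 holds. If $\theta^l=1$, a correct output at $x_l$ costs at most the left-hand side of (8). If $\theta^l=0$, each of the two outcomes has probability less than $\epsilon$, so a correct output costs at least the right-hand side. The cost thus reveals $\theta^l$, and the remaining arguments are unchanged. □

## 5 Minimum Dataset Size

In this section, the features are i.i.d., $\rho\le1/10$ and $\tau\le1/2$. Let $n^*(x)$ and $n^*(\mathcal X)$ be the least $n$ with $R_n(x)\le\rho$ and $R_n(\mathcal X)\le\rho$, respectively. Put
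$$
J(x)=\frac2{\sigma^2}\,\mathbb E\big[(\kappa/2-b(x,X))_+^2\big],
$$
so that $I_n(x)=nJ(x)$.

**Proposition 1.** *Under Assumptions 1 and 2, if $J(x)>0$, then*
$$
\frac{(1-\tau)(\Gamma(N,\rho)-5)_+^2}{J(x)}\le n^*(x)\le\left\lceil\frac{(1+\tau)\Gamma(N,\rho)^2}{J(x)}\right\rceil .
$$

*Proof.* Combine Theorem 2(i) with Lemma 2, noting that $1/0.43<5/2$. □

The ratio of the two bounds tends to one as $\tau\to0$ and $N/\rho\to\infty$, uniformly over feature distributions. We next specialize to the small-ball condition of [14, Lemma 2], writing $d=d_x$.

**Proposition 2.** *Let $\mathcal X\subset\mathbb R^d$ be bounded, and let Assumption 1 hold with $b(x,x')=L\|x-x'\|$. Suppose that, for some $\vartheta,s_0>0$,*
$$
P\{X\in\mathcal N_s(x)\}\ge\vartheta s^d\qquad\text{for all }x\in\mathcal X,\ s\le s_0. \tag{10}
$$
*Define*
$$
n_0=\frac{(d+1)(d+2)\,\sigma^2(2L)^d}{\vartheta\,\kappa^{d+2}},
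$$
*and let $\kappa\to0$ with $\epsilon$, $L$ and the feature distribution fixed.*

*(i) Under Assumption 2, $n^*(\mathcal X)\le(1+o(1))\,n_0\,\Gamma(N,\rho\kappa^d)^2$, uniformly in $N$ and $\rho$.*

*(ii) For a fixed nondegenerate $(f,G)$ satisfying Assumption 3, with $\lambda=0$, the minimum size for the uniform guarantee is at most $(4+o(1))\,n_0\log(1/(\rho\kappa^d))$.*

*If (10) is an equality for all $x$ in some open ball of $\mathbb R^d$ contained in $\mathcal X$, then both bounds are asymptotic equalities.*

*Proof.* For $\kappa\le2Ls_0$,
$$
J(x)=\frac2{\sigma^2}\int_0^{\kappa/(2L)}2L(\kappa/2-Ls)\,P\{X\in\mathcal N_s(x)\}\,ds\ge\frac1{n_0},
$$
with equality wherever (10) is an equality.

Let $\eta=1/\log(1/\kappa)$. Apply Theorem 3(ii) with the same $c$ and with gap $\kappa/(1+2\eta)$, so that the resulting levels are $\epsilon$ and $\epsilon+\kappa$. This changes $n_0$ by a factor $1+o(1)$. The net can be chosen with $\log|\mathcal S|\le(1+o(1))\,d\log(1/\kappa)$. Lemma 2(i), with $\rho/|\mathcal S|$ in place of $\rho$, proves (i). Using Theorem 4(i) at each point of $\mathcal S$, followed by (7), proves (ii).

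For the converse, the ball contains $M$ contexts with pairwise $b$-distances larger than $\kappa$, where $M$ is of order $\kappa^{-d}$. If $R_n(\mathcal X)\le\rho$, Theorem 3(i) gives $\Psi_n\le-\log(1-\rho)/0.43\le5\rho/2$. One of these contexts therefore has $\Phi_n\le5\rho/(2M)$. Lemma 2(ii) yields
$$
n\ge(1-\tau)\,n_0\,(\Gamma(N,\rho/M)-5)_+^2,
$$
which matches (i). By Theorem 4(ii), the same argument with $N=1$ matches (ii). □

**Remark 1.** Under (10) and for $\kappa\le2Ls_0$, a dataset of size $4(1+\tau)n_0\log(N/\rho)$ suffices at any one context. This is linear in $d_u$ and $\log(1/\rho)$, with exponent $d+2$ where the $k$-NN bound of [14, Proposition 3] has at least $2d$. Compared with the bound derived from [13], Theorem 4 adds $V$ to the logarithmic term instead of multiplying the two. This is why the leading term in Proposition 2(ii) does not depend on $f$, $G$ or $d_u$.

The weights depend on $L$. At a given context, the leading constant can be attained without knowing it.

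**Proposition 3.** *Suppose that Assumptions 1 and 2 hold with $b(x,x')=L\|x-x'\|$. There is a method that uses neither $L$ nor the feature distribution and is correct at $x$ with probability at least $1-\rho-\rho^4$ whenever*
$$
nJ(x)\ge\frac{1+\tau}{1-\sqrt\tau}\,\Gamma(N,\rho)^2 .
$$

*Proof.* The function
$$
\hat I(L')=\frac2{\sigma^2}\sum_{i\in[n]}\big(\kappa/2-L'\|X^i-x\|\big)_+^2
$$
is continuous and nonincreasing. Let $\hat L$ be the supremum of all $L'\ge0$ with $\hat I(L')\ge(1+\tau)\Gamma(N,\rho)^2$, and report $\bot$ if there are none. Otherwise, solve (LO-CCP) with constant $\hat L$ and $t=\log N$. The weights are constant for large $L'$, so this is also well defined when $\hat L=\infty$.

On the event $\{\hat I(L)\ge(1-\sqrt\tau)nJ(x)\}$, we have $\hat L\ge L$, so Assumption 1 holds with $\hat L$. As $\hat L$ depends only on the features, Theorem 1 and Lemma 2(i) apply conditionally on them. They bound the conditional failure probability by $\rho$.

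The variable $\hat I(L)$ is a sum of independent terms in $[0,\kappa\tau]$ and has mean $nJ(x)$. By the multiplicative Chernoff bound, the complementary event has probability at most $\exp\{-nJ(x)/(2\kappa)\}$. This is at most $\rho^4$, because $nJ(x)\ge4\log(1/\rho)$ and $\kappa<1/2$. □

## 6 Conclusions

With log-odds weights and the matching reliability level, the weighted approximation of a contextual chance constraint has the smallest possible worst-case failure probability, up to a universal factor. Given the features, a cost-dependent level brings that factor down to $1+r_N$. These results identify the minimum dataset size in the setting of [14], including its leading constant.

Several questions remain. The dependence on $N$ is optimal over the class in Assumption 2, but our hard instances are nonconvex, and particular problems may need less data. The uniform guarantee widens the reliability gap slightly, and we have not determined the best coefficient of $V$ in Theorem 4. Finally, Lemma 1 relies on nonnegative weights, so an equally sharp theory for smoother reliability functions would need a different comparison argument.
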